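# An exact condition for delay-independent robust stabilization of uncertain switched affine systems by randomized switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an uncertain discrete switched affine system can be stabilized for every known input delay, with a robustness margin that does not vanish as the delay grows. The parameters follow an unknown signal, fixed in advance within a closed shift-invariant class, and the margin is the size of an additional unstructured perturbation. All causal switching laws are allowed, including randomized ones, and stability means uniform boundedness in probability. The margin is positive if and only if subexponentially many open-loop switching words suffice to give every parameter signal a robustly nonexpanding word. The same count gives its exact value. For classes of zero topological entropy, deterministic laws achieve this margin. For arbitrarily varying parameters, an open-loop random choice of cycles achieves it. An example shows that both feedback and randomization can be indispensable.

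## 1. Introduction

In a switched affine system, the control action is the choice of one affine mode among finitely many. Power converters are the standard example. In discrete time, the usual goal is to steer the state to a bounded attractor (Deaecto and Geromel, 2017). A periodic switching sequence with a Schur monodromy matrix generates a limit cycle, which min-switching laws stabilize (Egidio et al., 2020; Serieye et al., 2023). Stabilizability of known linear modes by switching was studied by Jungers and Mason (2017).

Digital implementation delays the switching command. When the model is exact, a state predictor compensates for a constant delay (Portilla et al., 2024). Katsanikakis et al. (2026) treat the related case of a delayed continuous input. For polytopic uncertainty, Portilla et al. (2026) use a nominal predictor and obtain sufficient linear matrix inequality (LMI) conditions for a delay of one step. They identify the loss of exact prediction as the main obstacle and leave longer delays for future work.

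This raises a question that does not depend on a particular design: for which plants, and for which kinds of parameter variation, can every delay be compensated robustly? Two extreme situations were characterized for linear modes by Kozyakin (2019). In the first, one periodic switching sequence serves all parameter signals, so the delay is irrelevant. In the second, each parameter signal has its own switching sequence, chosen with knowledge of the whole future. The first requirement is too strong, since constant parameters can be learned (Fu and Barmish, 1986). The second is too weak, since the future is not available.

We locate the exact threshold between them. Let $r_N$ be the least number of switching words of length $N$ such that every admissible parameter signal has a robustly nonexpanding word among them.

- Theorem 1 shows that some causal, possibly randomized, law keeps the state bounded in probability for each delay, with a margin independent of the delay, exactly when $\inf_N N^{-1}\log r_N=0$ at some robustness level. The parameter signal is assumed not to react to the random draws. No assumption is made on the size of the polytope or the stability of the modes.
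- Theorem 2 shows that, if the class of parameter signals has zero topological entropy, deterministic laws achieve the margin of an open-loop controller that knows the future. Every other class admits a plant for which even randomized laws fail to do so.
- Theorem 3 shows that, under arbitrary variation, feedback with delay $d$ improves on random open-loop cycles by $O(1/d)$ at most, at any fixed robustness level.

Several tools are borrowed. Counting open-loop controls is the idea behind feedback and invariance entropy (Nair et al., 2004; Colonius and Kawan, 2009), where it measures a data rate. Our randomized law adapts bandit learning with expert advice (Auer et al., 2002), implicit exploration (Neu, 2015) and interleaving for delayed feedback (Weinberger and Ordentlich, 2002). Li et al. (2023) used bandit methods to select among finitely many controllers. The deterministic law adapts the halving algorithm (Littlestone, 1988). The converse uses a perturbation in the spirit of Millionshchikov (1969), a covering argument from rate-distortion theory (Cover and Thomas, 2006), and a choice of scale similar to those of Drucker (2013) and Tao (2016).

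Section 2 states the problem. Section 3 presents the predictor, the converse and the main results. Section 4 gives an example, and Section 5 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $|W|$ is the cardinality of $W$. Logarithms are natural and $\sup\emptyset=0$. The symbols $H(\cdot)$ and $I(\cdot\,;\cdot)$ denote Shannon entropy and mutual information. Subscripts index time and superscripts index blocks of time.

## 2. Problem formulation

### 2.1 Uncertain switched affine systems with input delay

We study the system

$$
x_{k+1}=\big(A_{\sigma_k}(\theta_k)+\Delta_k\big)x_k+B_{\sigma_k}(\theta_k)+w_k,\qquad \sigma_{k+d}=u_k, \tag{1}
$$

where $x_k\in\mathbb R^n$, the command $u_k$ belongs to $\mathbb K=\{1,\dots,K\}$, and the delay $d\in\mathbb N$ is known. The initial condition is $(x_0,\sigma_0,\dots,\sigma_{d-1})$. The matrices $A_j$ and $B_j$ are affine functions on a polytope $\Theta\subset\mathbb R^p$. Taking for $\Theta$ a product of $K$ polytopes gives the model of Portilla et al. (2026).

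The *parameter signal* $\theta=(\theta_k)$ is not measured. It belongs to a known nonempty class $\Omega\subset\Theta^{\mathbb N}$, which is closed in the product topology and satisfies $(\theta_{k+1})_k\in\Omega$ whenever $\theta\in\Omega$. Constant, rate-bounded and arbitrarily varying parameters are special cases.

The pair $(\Delta_k,w_k)$ is a *residual* accounting for what the parametric model omits. It has *size* $\varepsilon$ if $\|\Delta_k\|\le\varepsilon$ and $\|w_k\|\le\varepsilon$ for all $k$.

A *law* selects $u_k$ as a Borel function of $k$, the initial condition, $x_0,\dots,x_k$, and independent uniform random numbers $\zeta_0,\dots,\zeta_k$. It is *deterministic* if it ignores these numbers. The signal $\theta$ is fixed in advance. The residual may react to the loop: given the initial condition and $\theta$, the pair $(\Delta_k,w_k)$ may be any function of $k$ and $u_0,\dots,u_k$. Proposition 1 considers residuals that do not react.

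**Definition 1 (Margin).** A law *$\varepsilon$-stabilizes* (1) if, for each initial condition,

$$
\lim_{R\to\infty}\ \sup\ \mathbb P(\|x_k\|>R)=0,
$$

where the supremum is over $k$, $\theta\in\Omega$ and residuals of size $\varepsilon$. Let $\varepsilon^*(d)$ be the supremum of the $\varepsilon>0$ for which such a law exists with delay $d$. The *delay-independent margin* is $\varepsilon^*_\infty=\inf_d\varepsilon^*(d)$.

### 2.2 Libraries of switching words

For a word $v\in\mathbb K^N$ and a parameter sequence $\theta$ of length at least $N$, define the robust gain

$$
G_\varepsilon(v,\theta)=\max_{\|\Delta_k\|\le\varepsilon}\big\|\big(A_{v_{N-1}}(\theta_{N-1})+\Delta_{N-1}\big)\cdots\big(A_{v_0}(\theta_0)+\Delta_0\big)\big\|.
$$

**Definition 2 (Library entropy).** A set $W\subset\mathbb K^N$ is an *$\varepsilon$-library* if every $\theta\in\Omega$ admits $v\in W$ with $G_\varepsilon(v,\theta)\le1$. Let $r_N(\varepsilon)$ be the least cardinality of such a set, or $\infty$ if there is none. The *library entropy* is

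$$
h(\varepsilon)=\inf_{N\ge1}\frac1N\log r_N(\varepsilon).
$$

This quantity involves neither the delay, nor feedback, nor the affine terms. Since $\Omega$ is shift invariant, libraries can be concatenated, so

$$
r_{N+N'}(\varepsilon)\le r_N(\varepsilon)\,r_{N'}(\varepsilon). \tag{2}
$$

**Remark 1.** The Lyapunov estimate of Portilla et al. (2026) only compares the selected mode with the next mode of their cycle, so it also holds under periodic switching. Their LMIs therefore imply $r_N(\varepsilon)=1$ for some $N$ and $\varepsilon>0$. The two situations of Kozyakin (2019) correspond to $r_N=1$ and $r_N<\infty$.

### 2.3 Preliminary result on the robust gain

Fix $\alpha>0$ with $\|A_j(\cdot)\|\le\alpha$ on $\Theta$ for all $j$, and let $\Lambda_\varepsilon=\alpha+\varepsilon$.

**Lemma 1.** *Let $v\in\mathbb K^N$, $\theta\in\Theta^N$ and $\varepsilon\ge0$.*

*(a) We have $\varepsilon^N\le G_\varepsilon(v,\theta)\le G_0(v,\theta)+\Lambda_\varepsilon^N-\alpha^N\le\Lambda_\varepsilon^N$.*

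*(b) For any vectors $x_0,b_0,\dots,b_{N-1}$, there are matrices with $\|\Delta_k\|\le\varepsilon$ such that the solution of $x_{k+1}=(A_{v_k}(\theta_k)+\Delta_k)x_k+b_k$ satisfies*

$$\|x_N\|\ge(\varepsilon/\Lambda_\varepsilon)\,G_\varepsilon(v,\theta)\,\|x_0\|.$$

*(c) For concatenations,*

$$(\varepsilon/\Lambda_\varepsilon)\,G_\varepsilon(v,\theta)G_\varepsilon(v',\theta')\le G_\varepsilon(vv',\theta\theta')\le G_\varepsilon(v,\theta)G_\varepsilon(v',\theta').$$

*(d) If $\varepsilon<\bar\varepsilon$, then $G_\varepsilon(v,\theta)\le(\Lambda_\varepsilon/\Lambda_{\bar\varepsilon})^NG_{\bar\varepsilon}(v,\theta)$.*

*(e) If $\|A_j(\theta_k)-A_j(\theta_k')\|\le\beta$ for all $j,k$, then $G_\varepsilon(v,\theta)\le G_{\varepsilon+\beta}(v,\theta')$.*

**Proof.** (a) At each step, one of the choices $\Delta_k=\pm\varepsilon I_n$ multiplies the norm of a given vector by at least $\varepsilon$. The upper bounds follow by expanding the product.

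(b) We may assume $x_0\ne0$. Let $M_{N-1}\cdots M_0$ be a maximizing product and put $\Psi=M_{N-1}\cdots M_1$. Then $\|\Psi z\|\ge G_\varepsilon(v,\theta)/\Lambda_\varepsilon$ for some unit vector $z$. Keep $M_1,\dots,M_{N-1}$ and take $\Delta_0=\pm\varepsilon zx_0^\top/\|x_0\|$. The two final states differ by $2\varepsilon\|x_0\|\Psi z$, so one of them has the required norm.

(c) The upper bound is immediate. For the lower bound, follow a unit vector whose image attains $G_\varepsilon(v,\theta)$, then apply (b) to $v'$ with $b_k=0$.

(d) Let $t=\Lambda_{\bar\varepsilon}/\Lambda_\varepsilon$. If $\|A\|\le\alpha$ and $\|\Delta\|\le\varepsilon$, then $\|t(A+\Delta)-A\|\le(t-1)\alpha+t\varepsilon=\bar\varepsilon$. Every factor can thus be multiplied by $t$ at level $\bar\varepsilon$.

(e) Absorb the difference into $\Delta_k$. ∎

### 2.4 Control objectives

Our aims are:

- to design, from a small library, a law whose margin and decay rate do not depend on $d$;
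- to show that any family of laws with a delay-independent margin yields small libraries;
- to identify classes $\Omega$ for which randomization, or feedback, can be removed.

## 3. Robust predictive control design

### 3.1 Definition and properties of the predictor

The predictor estimates which modes will be appropriate when the command arrives, by a weighted vote among the words of a library.

Fix a residual size $\varepsilon>0$, integers $L,m\ge1$, and a nonempty set $W\subset\mathbb K^N$ with $N=mL$. Define

$$
Z=L\log\frac{\Lambda_\varepsilon}{\varepsilon},\qquad
\eta=\min\Big\{1,\ Z,\ \frac1{2Z(K^L+1)}\Big\},\qquad
s=\frac\eta Z,\qquad D=\Big\lceil\frac dL\Big\rceil+1.
$$

Note that $0<s\le1$ and $D\le d+1$. The affine terms contribute at most

$$b=\Big(\varepsilon+\max_{j}\max_{\Theta}\|B_j\|\Big)\sum_{k<L}\Lambda_\varepsilon^k$$

to the norm of the state over $L$ steps.

*Block* $i\ge0$ is the time interval $[d+iL,\,d+(i+1)L)$, and $\theta^i$ is the part of $\theta$ on it. Consecutive groups of $m$ blocks form *epochs*. For $v\in W$, let $v^i\in\mathbb K^L$ be the part of $v$ at the position that block $i$ occupies in its epoch.

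Each epoch has $D$ tables of weights $(p(v))_{v\in W}$, all initialized to one. Block $i$ uses table number $i\bmod D$ of its epoch, as follows.

*Prediction.* At time $iL$, draw $a^i\in\mathbb K^L$ with probabilities

$$
q_i(a)=\sum_{v:\,v^i=a}p(v)\Big/\sum_{v\in W}p(v), \tag{3}
$$

and send its letters as the next $L$ commands.

*Correction.* At time $d+(i+1)L$, let $x$ and $x^+$ be the states at the two ends of block $i$. Compute

$$
g_i=\max\Big\{\varepsilon^L,\ \frac{\|x^+\|-b}{\|x\|}\Big\},\qquad c_i=\frac1Z\log\frac{g_i}{\varepsilon^L},
$$

with $g_i=\varepsilon^L$ if $x=0$. For every $v$ with $v^i=a^i$, set

$$
p(v)\leftarrow p(v)\Big(1-\frac{\eta c_i}{q_i(a^i)+\eta}\Big). \tag{4}
$$

Since $d+(i+1)L\le(i+D)L$, each table can be corrected before its next use, and the law is causal. By Lemma 1(a),

$$
\|x^+\|\le g_i\|x\|+b,\qquad g_i\le G_\varepsilon(a^i,\theta^i),\qquad 0\le c_i\le1. \tag{5}
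$$

In particular, the weights stay positive. The next lemma compares the law with any single word of $W$.

**Lemma 2.** *Fix the initial condition, $\theta\in\Omega$, a residual of size $\varepsilon$, an epoch and a word $v\in W$. There is a random variable $\Gamma$, determined by the draws of this and earlier epochs, such that*

$$
\prod_i g_i^s\le\Gamma,\qquad
\mathbb E[\Gamma\mid\text{draws of earlier epochs}]\le|W|^De^{sm}\prod_iG_\varepsilon(v^i,\theta^i)^s,
$$

*where the products run over the blocks of the epoch.*

**Proof.** The numbers $\bar c_i=Z^{-1}\log\big(G_\varepsilon(v^i,\theta^i)/\varepsilon^L\big)$ lie in $[0,1]$ and are not random. By (5), $c_i\le\bar c_i$ whenever $a^i=v^i$.

Write $q=q_i(a^i)$. Let $P$ be the total weight of the table used by block $i$, and mark values after the correction by $+$. From (4),

$$
e^{\eta c_i}\frac{P^+}{P}=e^{\eta c_i}\Big(1-\frac{\eta c_iq}{q+\eta}\Big)\le\exp\frac{\eta^2}{q+\eta}\le1+\frac{2\eta^2}{q+\eta},
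$$

because $e^t\le1+2t$ on $[0,1]$. If $a^i=v^i$, then

$$
\frac{p(v)}{p^+(v)}=1+\frac{\eta c_i}{q+\eta(1-c_i)}\le1+\frac{\eta\bar c_i}{q}.
$$

Otherwise $p(v)$ is unchanged. Hence

$$
e^{\eta c_i}\frac{P^+}{p^+(v)}\le\xi_i\frac{P}{p(v)},\qquad
\xi_i:=\Big(1+\frac{2\eta^2}{q+\eta}\Big)\Big(1+\frac{\eta\bar c_i}{q}\mathbf 1_{\{a^i=v^i\}}\Big).
$$

In each table, $P/p(v)$ starts at $|W|$ and is always at least one. Moreover $g_i^s=\varepsilon^{sL}e^{\eta c_i}$. Multiplying over the epoch gives

$$\prod_ig_i^s\le\Gamma:=|W|^D\prod_i\varepsilon^{sL}\xi_i.$$

The distribution $q_i$ is determined by $a^0,\dots,a^{i-1}$, and $\xi_i$ by $a^0,\dots,a^i$. Summing over the at most $K^L$ values of $a^i$ yields

$$
\mathbb E[\xi_i\mid a^0,\dots,a^{i-1}]\le1+2\eta^2K^L+\eta\bar c_i(1+2\eta)\le e^{\eta\bar c_i+s},
$$

since $2\eta^2(K^L+1)\le s$. Successive conditioning and the identity $\varepsilon^{sL}e^{\eta\bar c_i}=G_\varepsilon(v^i,\theta^i)^s$ finish the proof. ∎

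### 3.2 Limitations of delayed laws

We now consider arbitrary laws. A *quantizer of accuracy $\beta$* is a map $\Theta\to\Theta$ that changes each $A_j$ and $B_j$ by at most $\beta$ in norm. For $\beta>0$, its range can be taken finite. Let $\mathcal Y_T$ be the set of quantized prefixes of length $T$ of signals in $\Omega$.

Cut $y\in\mathcal Y_T$ into blocks $y^0,y^1,\dots$ of length $m$. An *$m$-forecaster* produces words $V^i\in\mathbb K^m$, where $V^i$ is a function of $y^0,\dots,y^{i-1}$ and of auxiliary randomness independent of $y$.

**Lemma 3.** *Suppose that a law $\bar\varepsilon$-stabilizes (1) with delay $m-1$. Take a quantizer of accuracy $\beta\in[0,\bar\varepsilon)$ and let $\varepsilon=\bar\varepsilon-\beta$. Then some $m$-forecaster satisfies*

$$
\sum_{i<T/m}\mathbb E\log G_\varepsilon(V^i,y^i)\le\frac Tm\log\frac{\Lambda_\varepsilon}{\varepsilon}+o(T),
$$

*uniformly in $y\in\mathcal Y_T$, as $T\to\infty$ through multiples of $m$.*

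**Proof.** Fix an initial condition with $\|x_0\|=1$. All solutions obey $1+\|x_T\|\le C^T$ for $T\ge1$ and some $C>1$. Thus, for every $R$,

$$\mathbb E\log(1+\|x_T\|)\le\log(1+R)+\mathbb P(\|x_T\|>R)\,T\log C.$$

Definition 1 then gives, uniformly in $\theta$ and the residual,

$$
\mathbb E\log(1+\|x_T\|)=o(T). \tag{6}
$$

Given $y$, choose $\theta\in\Omega$ whose quantized prefix is $y$. Let $V^i$ be the modes applied on $[im,(i+1)m)$. Because the delay is $m-1$, they are all fixed by time $im$.

On this interval, let the residual replace $A_j(\theta_k),B_j(\theta_k)$ by $A_j(y_k),B_j(y_k)$. Let it also add the perturbations of Lemma 1(b) at level $\varepsilon$, chosen by a fixed rule from $(x_{im},V^i,y^i)$. This residual is admissible and has size $\bar\varepsilon$.

By induction, $x_0,\dots,x_{im}$ and $V^i$ depend only on $y^0,\dots,y^{i-1}$ and $\zeta$. Hence $(V^i)$ is a forecaster. Finally,

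$$\|x_T\|\ge\prod_{i<T/m}\frac{\varepsilon}{\Lambda_\varepsilon}G_\varepsilon(V^i,y^i),$$

and (6) gives the claim. ∎

A forecaster may use exponentially many words, so Lemma 3 does not by itself give a small library. The next lemma finds a scale at which the past carries little information about the next block, and discards the rest of what the forecaster knows.

**Lemma 4.** *Take a quantizer of accuracy $\beta$ with finite range, and let $\varepsilon>\beta$, $\gamma>0$ and $m_0\ge1$. Suppose that, for every multiple $m$ of $m_0$, there are an $m$-forecaster and a multiple $T(m)\ge2m$ of $m$ such that*

$$
\sum_{i<T(m)/m}\mathbb E\log G_\varepsilon(V^i,y^i)\le-\gamma T(m)\qquad\forall y\in\mathcal Y_{T(m)}. \tag{7}
$$

*Then $h(\varepsilon-\beta)=0$.*

**Proof.** Let $Q$ be the size of the range of the quantizer. Fix $J\ge1$, define $m_{j+1}=T(m_j)$, and put $N=m_J\ge2^J$. Let $U$ be any nonempty subset of $\mathcal Y_N$, and let $y$ be uniformly distributed on $U$. We look for one word that serves a large fraction of $U$.

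*Step 1: choice of scale.* Let $H_j$ be the sum of the entropies of the consecutive blocks of $y$ of length $m_j$. By subadditivity, $N\log Q\ge H_0\ge\dots\ge H_J\ge0$. Hence some $j<J$ satisfies

$$
H_j-H_{j+1}\le\frac{N\log Q}{J}.
$$

Cut $y$ into segments of length $m_{j+1}$. Each belongs to $\mathcal Y_{m_{j+1}}$ by shift invariance. Run a new copy of the $m_j$-forecaster on each segment. This assigns a word $V^i$ to every block $y^i$ of length $m_j$, and (7) gives

$$\sum_i\mathbb E\log G_\varepsilon(V^i,y^i)\le-\gamma N.$$

By data processing, $I(V^i;y^i)$ is at most the mutual information between $y^i$ and the earlier blocks of its segment. The chain rule then gives

$$
\sum_iI(V^i;y^i)\le H_j-H_{j+1}.
$$

*Step 2: resampling.* Given $y$, draw words $\tilde V^i$ independently, each from the conditional distribution of $V^i$ given $y^i$. Let $\tilde V\in\mathbb K^N$ be their concatenation. Each pair $(\tilde V^i,y^i)$ is distributed as $(V^i,y^i)$. Therefore

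$$
I(\tilde V;y)=H(\tilde V)-\sum_iH(\tilde V^i\mid y^i)\le\sum_iI(V^i;y^i)\le\frac{N\log Q}{J}, \tag{8}
$$

and Lemma 1(c) gives $\mathbb E\log G_\varepsilon(\tilde V,y)\le-\gamma N$.

*Step 3: one good word.* Let $p_1$ be the probability of the event $G_\varepsilon(\tilde V,y)\le1$. Lemma 1(a) gives $-\gamma N\ge p_1N\log\varepsilon$. It follows that $\varepsilon<1$ and

$$p_1\ge p_0:=\gamma/\log(1/\varepsilon)>0.$$

Let $p_2$ be the probability of the same event when $\tilde V$ and $y$ are drawn independently from their marginals. Data processing for relative entropy, applied to the indicator of the event, gives

$$I(\tilde V;y)\ge p_1\log(1/p_2)-\log2.$$

With (8), this yields

$$
p_2\ge\rho:=\exp\Big(-\frac1{p_0}\Big(\frac{N\log Q}{J}+\log2\Big)\Big).
$$

By averaging, some $v\in\mathbb K^N$ satisfies $G_\varepsilon(v,y)\le1$ for a fraction at least $\rho$ of the elements of $U$. The number $\rho$ does not depend on $U$.

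*Step 4: covering.* Start with $U=\mathcal Y_N$, select such a word, remove the elements it serves, and repeat. After $t$ selections, at most $Q^Ne^{-\rho t}$ elements remain. By Lemma 1(e), the selected words finally form an $(\varepsilon-\beta)$-library, so

$$r_N(\varepsilon-\beta)\le1+\frac{N\log Q}{\rho}.$$

Consequently,

$$
h(\varepsilon-\beta)\le\frac{\log(1+N\log Q)}{N}+\frac{\log Q}{p_0J}+\frac{\log2}{p_0N}.
$$

The constants $Q$ and $p_0$ do not depend on $J$. Letting $J\to\infty$ proves the lemma. ∎

### 3.3 Main result

**Theorem 1.** *For every system (1) and every nonempty closed shift-invariant class $\Omega$, the delay-independent margin over all causal, possibly randomized, laws is*

$$
\varepsilon^*_\infty=\sup\{\varepsilon>0:\ h(\varepsilon)=0\}. \tag{9}
$$

*More precisely, let $0<\varepsilon<\bar\varepsilon$.*

*(a) There are $\kappa>0$ and $s\in(0,1]$, depending only on $K,\alpha,\varepsilon,\bar\varepsilon$, with the following property. If $(d+1)\,h(\bar\varepsilon)<\kappa$, then the law (3)–(4), with suitable $L$ and $W$, ensures*

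$$
\mathbb E\|x_k\|^s\le C\big(e^{-\kappa k}\|x_0\|^s+1\big) \tag{10}
$$

*for all $k$, all initial conditions, all $\theta\in\Omega$ and all residuals of size $\varepsilon$. The constant $C$ may depend on $d$.*

*(b) If for every $d$ some law $\bar\varepsilon$-stabilizes (1), then $h(\varepsilon)=0$.*

**Proof.** (a) Choose $L$ such that

$$L\log(\Lambda_{\bar\varepsilon}/\Lambda_\varepsilon)\ge3+\log(\Lambda_{\bar\varepsilon}/\bar\varepsilon).$$

Take $s$ as in Section 3.1 and put $\kappa=s/L$. By the hypothesis and (2), there is an $\bar\varepsilon$-library $W$ of some length $N=mL$ with

$$D\log|W|\le(d+1)\log|W|\le\kappa N=sm.$$

Fix $\theta\in\Omega$. Epoch $\ell$ starts at time $t_\ell=d+\ell N$. By shift invariance, some $v\in W$ has gain $G_{\bar\varepsilon}\le1$ over this epoch. Lemma 1(c) and (d) give

$$
\sum_i\log G_\varepsilon(v^i,\theta^i)\le m\log\frac{\Lambda_{\bar\varepsilon}}{\bar\varepsilon}-mL\log\frac{\Lambda_{\bar\varepsilon}}{\Lambda_\varepsilon}\le-3m.
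$$

Apply Lemma 2 with this word. The resulting variable $\Gamma_\ell$ has conditional expectation at most $e^{sm+sm-3sm}=e^{-\kappa N}$.

By (5) and $s\le1$, there is a constant $b'$ such that $\|x_{t_{\ell+1}}\|^s\le\Gamma_\ell\|x_{t_\ell}\|^s+b'$. Hence

$$
\|x_{t_\ell}\|^s\le\Gamma_{\ell-1}\cdots\Gamma_0\,\|x_d\|^s+b'\sum_{j=1}^{\ell}\Gamma_{\ell-1}\cdots\Gamma_j, \tag{11}
$$

where the empty product is one. Successive conditioning gives $\mathbb E[\Gamma_{\ell-1}\cdots\Gamma_j]\le e^{-\kappa N(\ell-j)}$. During the first $d$ steps, and within any epoch, $1+\|x_k\|$ grows by at most a deterministic factor. This proves (10).

(b) Let $\beta=(\bar\varepsilon-\varepsilon)/3$, $\varepsilon_1=\varepsilon+\beta$, $\varepsilon_2=\varepsilon+2\beta$ and $2\gamma=\log(\Lambda_{\varepsilon_2}/\Lambda_{\varepsilon_1})$. Take a quantizer of accuracy $\beta$ with finite range. For each $m$, Lemmas 3 and 1(d) provide a forecaster with

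$$
\sum_{i<T/m}\mathbb E\log G_{\varepsilon_1}(V^i,y^i)\le-2\gamma T+\frac Tm\log\frac{\Lambda_{\varepsilon_2}}{\varepsilon_2}+o(T).
$$

For all large $m$, and then all large $T$, the right side is at most $-\gamma T$. Lemma 4 gives $h(\varepsilon)=h(\varepsilon_1-\beta)=0$.

By Markov's inequality, (10) implies $\varepsilon$-stabilization. Thus (a) proves the inequality $\ge$ in (9), and (b) proves the reverse inequality. ∎

**Remark 2.** The hypothesis of (b) is only boundedness in probability, by laws that may use the whole state history. Together with (a), it yields the exponential estimate (10) at every smaller residual size. The exponent $s$ and the rate $\kappa$ are independent of $d$, and the law measures only $\|x_k\|$.

The residual in Lemma 3 uses the pending commands. For invertible modes, this ability has no effect on whether the margin is positive.

**Proposition 1.** *Assume that every $A_j$ is invertible on $\Theta$. Suppose that, for some $\bar\varepsilon>0$ and every $d$, a law satisfies Definition 1 for those residuals of size $\bar\varepsilon$ that depend only on $k$ and $\sigma_k$. Then $h(\varepsilon)=0$ for some $\varepsilon>0$, and hence $\varepsilon^*_\infty>0$.*

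**Proof.** Let $t=1+\bar\varepsilon/(3\alpha)$. Let $\Xi$ be a Haar orthogonal matrix times an independent radius, chosen so that $\Xi x$ is uniform in the ball of radius $\bar\varepsilon\|x\|/3$. One-dimensional projections of the uniform distribution on a ball have bounded density. Projecting on the leading left singular vector of $\Psi$ therefore gives a constant $C_0$ with

$$
\mathbb E\log\|z+\Psi\Xi x\|\ge\log(\|\Psi\|\,\|x\|)-C_0 \tag{12}
$$

for all $z$, $\Psi\ne0$ and $x\ne0$.

Choose $L$ with $(L-1)\log t\ge C_0+\log(2\alpha)+2$. By invertibility, compactness and Lemma 1(a), there is $\varepsilon_1\in(0,\bar\varepsilon/3]$ such that $G_{\varepsilon_1}\le2G_0$ on $\mathbb K^L\times\Theta^L$. Take a quantizer of accuracy $\varepsilon_1/2$ with finite range.

Let $m$ be a multiple of $L$, and run the law for delay $m-1$ from a fixed initial condition with $\|x_0\|=1$. Use the plant matrices $tA_j(y_k)+\Xi_k$ and $B_j(y_k)$. Here the $\Xi_k$ are independent copies of $\Xi$ when $L$ divides $k$, and are zero otherwise. Each realization is a residual of the permitted type, so (6) holds. The applied modes define an $m$-forecaster whose auxiliary randomness includes the $\Xi_k$.

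On an interval $[lL,(l+1)L)$, the modes are fixed before $\Xi_{lL}$ acts. The product $\Psi$ of the last $L-1$ plant matrices satisfies $\|\Psi\|\ge t^{L-1}G_{\varepsilon_1}/(2\alpha)$, where the gain is that of the interval. By (12), the conditional expected increase of $\log\|x\|$ over the interval is at least $\log G_{\varepsilon_1}+2$.

Summing, and using (6) and Lemma 1(c), we obtain (7) at level $\varepsilon_1$ with $\gamma=1/L$. Lemma 4 gives $h(\varepsilon_1/2)=0$. ∎

### 3.4 Deterministic laws

Let $n_N(\beta)$ be the least number of balls of radius $\beta$, in the maximum norm, that cover the prefixes of length $N$ of $\Omega$. This sequence is submultiplicative, and the topological entropy of the class is

$$
h_{\rm top}(\Omega)=\sup_{\beta>0}\lim_{N\to\infty}\frac1N\log n_N(\beta).
$$

It vanishes for constant parameters, for signals with a common bound on their total variation, and for sums of a fixed number of sinusoids with bounded amplitudes and unknown frequencies and phases. In these cases $n_N(\beta)$ grows at most polynomially.

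**Assumption 1.** Every $\theta\in\Omega$ admits a finite word $v$ with $G_0(v,\theta)<1$.

For constant parameters, this says that each plant has a Schur cycle, which may differ from plant to plant.

**Theorem 2.**

*(a) Suppose $h_{\rm top}(\Omega)=0$. Then, for every system (1),*

$$\varepsilon^*_\infty=\sup\{\varepsilon>0:\ h(\varepsilon)<\infty\},$$

*and this number is positive if and only if Assumption 1 holds. For each $\varepsilon\in(0,\varepsilon^*_\infty)$ there is $\kappa>0$ such that, for every $d$, a deterministic law ensures*

$$\|x_k\|\le C_d\big(e^{-\kappa k}\|x_0\|+1\big)$$

*for all initial conditions, all $\theta\in\Omega$ and all residuals of size $\varepsilon$.*

*(b) Suppose $h_{\rm top}(\Omega)>0$. Then some system (1) with $n=4$ satisfies Assumption 1, is robustly stabilized by a static min-switching law when $d=0$, and has $\varepsilon^*_\infty=0$.*

**Proof.** (a) Let $h(\bar\varepsilon)<\infty$ and $0<\varepsilon<\varepsilon_1<\bar\varepsilon$. By (2) and Lemma 1(d), there is $L$ such that each $\theta\in\Omega$ admits $a\in\mathbb K^L$ with $G_{\varepsilon_1}(a,\theta)\le e^{-2}$.

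Choose $\beta$ so that parameters at distance at most $2\beta$ give matrices $A_j$ at distance at most $\varepsilon_1-\varepsilon$. For $N=mL$, select one signal of $\Omega$ in each of the $n_N(\beta)$ covering balls, and concatenate such words $a$ along it. By Lemma 1(e), we obtain $W\subset\mathbb K^N$ with $\log|W|=o(N)$ such that each $\theta\in\Omega$ admits, on each epoch, a word $v\in W$ with

$$
G_\varepsilon(v^i,\theta^i)\le e^{-2}\quad\text{for every block }i\text{ of the epoch}. \tag{13}
$$

Use the timing of Section 3.1, replacing each table by a list initialized to $W$. For block $i$, apply a most frequent value of $v^i$ in its list. Call the block a failure if $\|x^+\|>e^{-2}\|x\|+b$. After a failure, delete from that list all words that voted for the applied block.

A word satisfying (13) is never deleted. Each failure deletes a fraction at least $K^{-L}$ of a list. An epoch thus has at most $F=DK^L\log|W|=o(m)$ failures.

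A failed block still satisfies $\|x^+\|\le\Lambda_\varepsilon^L\|x\|+b$. Up to an additive constant, an epoch therefore multiplies $\|x\|$ by at most

$$e^{-2m}\max\{1,e^2\Lambda_\varepsilon^L\}^F.$$

This is at most $e^{-m}$ when $m$ is large. The stated bound follows with $\kappa=1/L$. Together with (9), it proves the formula for $\varepsilon^*_\infty$.

If $h(\varepsilon)<\infty$ for some $\varepsilon>0$, Lemma 1(d) gives Assumption 1. Conversely, under Assumption 1, compactness of $\Omega$ provides $\rho\in(0,1)$ and finitely many words, of lengths at most $L_0$, such that each signal has $G_0\le\rho$ for one of them. Concatenate these words along $\theta$, and pad with fewer than $L_0$ letters to reach length $N$. The resulting gain satisfies

$$G_0\le\rho^{N/L_0-1}\max\{1,\alpha\}^{L_0}\le\tfrac12$$

for a large $N$ independent of $\theta$. Lemma 1(a) then gives $r_N(\varepsilon)<\infty$ for small $\varepsilon$.

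(b) The covering number of $\Omega$ is at most the product of the covering numbers of its coordinates. Hence some coordinate has positive entropy. Rescale it affinely to $t_k\in[0,1]$. By submultiplicativity, there are $\beta,h_0>0$ such that, for every $N$, at least $e^{h_0N}$ balls of radius $\beta$ are needed to cover its prefixes of length $N$.

Take $R\ge1$, to be fixed below, and points $\tau_1,\dots,\tau_K$ such that every point of $[0,1]$ lies within $1/(4R)$ of one of them. For $x=(x',x'')\in\mathbb C^2\simeq\mathbb R^4$, define $B_j=0$ and

$$
A_j(t)x=z_j(x)\begin{bmatrix}1\\t\end{bmatrix},\qquad z_j(x)=\tfrac14x'+\mathrm iR(x''-\tau_jx').
$$

For a word $v$ of length $N+1$,

$$
G_0(v,\theta)=\sqrt{1+t_N^2}\ \|z_{v_0}\|\prod_{k=0}^{N-1}\Big|\tfrac14+\mathrm iR(t_k-\tau_{v_{k+1}})\Big|. \tag{14}
$$

Choosing $\tau_{v_{k+1}}$ nearest to $t_k$ makes each factor of the product at most $1/2$. Thus Assumption 1 holds.

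For $d=0$, apply $u_k\in\operatorname{argmin}_j|z_j(x_k)|$ and let $V(x)=\min_j|z_j(x)|+\|x\|/8$. With zero residual,

$$V(x_{k+1})\le\Big(\frac12+\frac{\sqrt2}8\Big)\min_j|z_j(x_k)|\le\frac34V(x_k).$$

Since $V$ is Lipschitz and $V(x)\ge\|x\|/8$, this law $\varepsilon$-stabilizes the system for small $\varepsilon$.

Now suppose $G_\varepsilon(v,\theta)\le1$ for some $\varepsilon>0$. In (14), $\|z_{v_0}\|\ge1$ and each factor of the product is at least $1/4$. A factor is at least $R\beta$ when $|t_k-\tau_{v_{k+1}}|>\beta$. For large $R$, this can happen for at most $fN$ indices, where

$$f=\frac{\log4}{\log(4R\beta)}\le\frac12.$$

Let $Q$ be the size of a $\beta$-net of $[0,1]$. Specify these indices and a net point for each. This covers all prefixes served by $v$ with at most

$$\sum_{l\le fN}\binom NlQ^l\le e^{N(H_2(f)+f\log Q)}$$

balls of radius $\beta$, where $H_2$ is the binary entropy function. Fix $R$ so large that $H_2(f)+f\log Q\le h_0/2$. Then $r_{N+1}(\varepsilon)\ge e^{h_0N/2}$ for all $N$ and all $\varepsilon>0$. By (2), $h(\varepsilon)\ge h_0/2$, and Theorem 1 gives $\varepsilon^*_\infty=0$. ∎

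**Remark 3.** Theorem 1(a) also covers slow drift. Suppose that each frozen plant has a Schur cycle. By the preceding proof, there are $L$ and $\bar\varepsilon$ such that each constant signal admits $a\in\mathbb K^L$ with $G_{2\bar\varepsilon}\le1$. Suppose that the $A_j(\theta_k)$ change by at most a small amount $\nu$ per step. Then the periodic repetitions of these words form an $\bar\varepsilon$-library of length $L\lfloor\bar\varepsilon/(\nu L)\rfloor$. Hence $h(\bar\varepsilon)=O(\nu)$, and (10) holds for delays up to order $1/\nu$.

### 3.5 Arbitrarily varying parameters

For $\Omega=\Theta^{\mathbb N}$, consider the following condition on a probability distribution $\pi$ over $\mathbb K^L$:

$$
\sum_{a\in\mathbb K^L}\pi(a)\log G_\varepsilon(a,\theta)<0\qquad\forall\theta\in\Theta^L. \tag{15}
$$

It is linear in $\pi$. When $\pi$ is a point mass, it asks for one robustly contracting cycle.

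**Theorem 3.** *Let $\Omega=\Theta^{\mathbb N}$ and $\varepsilon>0$.*

*(a) If (15) holds, drawing successive blocks independently from $\pi$, without any measurement, gives (10) for every $d$, with $s$ and $\kappa$ independent of $d$.*

*(b) If some law $\bar\varepsilon$-stabilizes (1) with delay $d$, then (15) is feasible with $L=d+1$ whenever*

$$
\varepsilon<\bar\varepsilon-\frac{\Lambda_{\bar\varepsilon}}{d+1}\log\frac{\Lambda_{\bar\varepsilon}}{\bar\varepsilon}.
$$

*Consequently, $\varepsilon^*_\infty$ is the supremum of the $\varepsilon$ for which (15) is feasible for some $L$.*

**Proof.** (a) The function $\log G_\varepsilon$ is bounded and continuous, and $\Theta^L$ is compact. A Taylor expansion at $s=0$ gives $s\in(0,1]$ and $\lambda<1$ such that

$$\sum_a\pi(a)G_\varepsilon(a,\theta)^s\le\lambda\qquad\forall\theta\in\Theta^L.$$

Apply (11) with one block per epoch and $\Gamma_i=G_\varepsilon(a^i,\theta^i)^s$.

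(b) Suppose that (15) is infeasible. The vectors $(\log G_\varepsilon(a,\theta))_{a\in\mathbb K^L}$, for $\theta\in\Theta^L$, form a compact set. Apply the minimax theorem to its convex hull and the simplex of distributions $\pi$. We obtain a finitely supported distribution $\mu$ on $\Theta^L$ with

$$\mathbb E_\mu\log G_\varepsilon(a,\theta)\ge0\qquad\forall a\in\mathbb K^L.$$

By Lemma 1(d), for every $a$,

$$
\mathbb E_\mu\log G_{\bar\varepsilon}(a,\theta)\ge L\log\frac{\Lambda_{\bar\varepsilon}}{\Lambda_\varepsilon}\ge\frac{L(\bar\varepsilon-\varepsilon)}{\Lambda_{\bar\varepsilon}}>\log\frac{\Lambda_{\bar\varepsilon}}{\bar\varepsilon}.
$$

Draw the blocks $y^i$ independently from $\mu$. For any $L$-forecaster, $V^i$ is independent of $y^i$. Averaging over $y$ then contradicts Lemma 3, applied with the identity quantizer and $\beta=0$.

The final assertion follows from (a), and from (b) with $d\to\infty$. ∎

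## 4. Illustrative example

Consider two modes with arbitrary fixed affine terms and

$$
A_1=r\begin{bmatrix}1+\delta_1&0\\0&1-\delta_1\end{bmatrix},\qquad
A_2=r\begin{bmatrix}0&1-\delta_2\\1+\delta_2&0\end{bmatrix},\qquad r=0.99.
$$

The parameters $\delta_1,\delta_2$ vary arbitrarily in $[-\bar\delta,\bar\delta]$, with $\bar\delta\le1$. Each mode has its own polytope, as in Portilla et al. (2026).

*Every deterministic law fails once $\bar\delta>1/99$, for every $d\ge0$.* At each step, choose $\delta_1=\delta_2=\pm\bar\delta$ so as to amplify the entry of $x_k$ of largest modulus. Since the law is deterministic, this signal can be computed in advance. Then

$$\|x_{k+1}\|_\infty\ge r(1+\bar\delta)\|x_k\|_\infty-\max_j\|B_j\|,$$

and solutions from large initial states diverge.

*Fair random switching tolerates $\bar\delta=1$, for every $d$.* Let $\chi_0$ be an independent uniform sign. Set $\chi_{k+1}=\chi_k$ in mode 1 and $\chi_{k+1}=-\chi_k$ in mode 2. The signs $\chi_k$ are independent.

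Over $L$ steps, the transition matrix is diagonal or antidiagonal, with entries $r^L\prod_k(1\pm\chi_k\delta_{\sigma_k,k})$. Hence

$$G_0\le r^Le^{|S|},\qquad S=\sum_{k<L}\chi_k\delta_{\sigma_k,k}.$$

The terms of $S$ have mean zero and modulus at most one, and the $k$th depends only on $(\chi_k,\chi_{k+1})$. Thus $\mathbb ES^2\le3L$. By Lemma 1(a),

$$
\mathbb E\log G_\varepsilon\le L\log r+\sqrt{3L}+r^{-L}(\Lambda_\varepsilon^L-\alpha^L).
$$

The right side is negative for large $L$ and then small $\varepsilon$. Theorem 3(a) applies, and Theorem 1 shows that the library entropy vanishes at some positive level.

*Feedback and randomization can both be needed.* Keep $\bar\delta=1$ and add an unknown constant $\omega\in\{-1,1\}$. Take four modes, with the same affine terms and

$$A_{j,l}=(3-2l\omega)A_j,\qquad j\in\{1,2\},\ l\in\{-1,1\}.$$

They are affine in $\theta=(\omega,\delta_1,\delta_2,\omega\delta_1,\omega\delta_2)$, and the signals of this form make up a closed shift-invariant class.

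Deterministic laws fail as before. Laws that use no measurement also fail, even if they are randomized. Indeed, take $\delta_1=\delta_2=0$ and zero residual. For any word of length $k$, one value of $\omega$ multiplies the distance between two solutions by at least $(\sqrt5\,r)^k$, which excludes uniform boundedness in probability.

The modes with $l=\omega$ are the original ones, so two copies of an original library form a library for the new system. Its entropy is therefore zero at some positive level. By Theorem 1, the law (3)–(4) stabilizes it for every delay, with a common positive margin.

## 5. Conclusions

For causal randomized switching laws and uniform boundedness in probability, the delay-independent margin of an uncertain switched affine system is the supremum of the robustness levels at which its library entropy vanishes. Deterministic laws achieve this margin for parameter classes of zero topological entropy. Random open-loop cycles achieve it under arbitrary variation.

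The results do not give a useful estimate of the size of the attractor, which may grow with the delay, and the moment exponent in (10) may be small. Efficient construction of libraries remains open, as does a plant-by-plant criterion for deterministic laws on general classes of positive entropy.
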